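\documentclass[12pt, leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[AA never falls behind GD]{Anderson acceleration never falls behind gradient descent on convex quadratics for step sizes up to $1/L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Anderson acceleration (AA) of gradient descent on strongly convex quadratics, Liu, He and Tian [arXiv:2211.08578] proved a linear error bound whose prefactor is the condition number $L/\mu$. We prove a direct comparison instead. For every convex quadratic, window length, Tikhonov parameter and step size $\eta\le 1/L$, each AA iterate is at least as good as the corresponding gradient descent iterate from the same starting point. This holds simultaneously in distance to the minimizer, objective value and gradient norm, with an explicit gain from each mixing step. It yields a linear rate with prefactor one, and $O(1/k)$ rates without strong convexity or safeguards. The threshold $1/L$ is sharp. We also give bounds for larger steps and a local result for non-quadratic functions.
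\end{abstract}

\maketitle

\section{Introduction}

We study Anderson acceleration (AA) \cite{And} of gradient descent (GD) for the problem
\begin{equation}
\min_{x\in\R^n} f(x).
\end{equation}
The resulting method, AA-GD, forms an affine combination of the last $m+1$ iterates whose combined gradient is small, and takes a gradient step from there. The weights may be large and of either sign, so it is not evident that mixing does no harm.

Let $f$ be quadratic, with Hessian spectrum in $[\mu,L]$ and $\mu>0$. For step sizes $\eta\le 2/(L+\mu)$, Liu, He and Tian \cite[Theorem 3.1]{LHT} proved
\begin{align}
\|\nabla f(x_{k+1})\|&\le \delta_k(1-\eta\mu)\|\nabla f(x_k)\|,\label{old1}\\
\|x_k-x^*\|&\le \frac{L}{\mu}\Big(\prod_{0\le j<k}\delta_j\Big)(1-\eta\mu)^k\|x_0-x^*\|,\label{old2}
\end{align}
where $\delta_j\le1$ is the gain of the $j$th mixing step. These estimates measure AA-GD against the worst-case rate of GD, which can be far slower than the actual run of GD from $x_0$. They allow the error to grow by a factor $L/\mu$, and they give no rate when $\mu=0$.

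This paper compares the two runs themselves. Our contributions are the following.
\begin{itemize}
\item For $\eta\le1/L$, AA-GD is never behind GD on a convex quadratic, in distance, objective value or gradient norm. We bound its lead from below in terms of the mixing steps taken (Theorem \ref{main}).
\item We deduce a linear rate with prefactor $1$ in place of $L/\mu$, and $O(1/k)$ rates for $\mu=0$ (Corollary \ref{rates}). For the regularized method these rates are sharp.
\item The comparison fails for each $\eta\in(1/L,2/(L+\mu)]$ (Proposition \ref{sharp}). In that range the error still never grows by more than a factor $4$, and without regularization the linear rate has an absolute prefactor (Theorem \ref{long}).
\item For regularized AA-GD on $C^2$ functions, the comparison of distances holds locally up to a small geometrically decaying term (Theorem \ref{nonquad}).
\end{itemize}

\subsection{Related work}
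Toth and Kelley \cite{TK} showed that AA inherits the residual contraction factor of an affine map. Gain factors were introduced in \cite{EPRX} and refined in \cite{PR}. For symmetric maps, Garner, Lerman and Zhang \cite{GLZ} obtained an improved root-linear factor. Lerman and Zhang \cite{LZ} characterized the affine contractions for which a sliding window beats the contraction factor. These results bound the residual by a geometric sequence. Passing to the error costs a condition number, as in \eqref{old2}. Our theorem is non-asymptotic and can be combined with them; see Remark \ref{combine}.

The closest comparisons with GD concern full memory or restarts. With full memory, AA is essentially GMRES \cite{WN}, and for positive definite systems its error decreases monotonically \cite{FS}. Ouyang, Liu and Milzarek \cite{OLM} use this Krylov structure for restarted AA. Under a conditioning assumption, they show that it locally decreases $f$ at least as much as a gradient step, up to higher-order terms. Krylov optimality is lost once the window slides or the weights are regularized, and our argument does not use it.

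Without contractivity, convergence is known for modified schemes; see \cite{ZOB,BL,GLT}. For non-quadratic strongly convex functions, plain AA-GD can cycle \cite{MJ} or diverge \cite{QLD}, so the global comparison cannot extend to that class.

\subsection{Organization}
Section \ref{review} fixes the algorithm and notation. Section \ref{results} states the comparison and its consequences, Section \ref{large} treats larger steps, and Section \ref{concl} concludes. The three theorems are proved in the appendices.

\section{Review of Anderson acceleration}\label{review}

Fix a step size $\eta>0$, a window length $m\in\{1,2,\dots\}\cup\{\infty\}$ and a Tikhonov parameter $\lambda\ge0$ \cite{SAB}. Write
$$
g_k=\nabla f(x_k),\qquad m_k=\min\{m,k\},\qquad U_k=[\,g_k-g_j\,]_{j=k-m_k}^{k-1}.
$$
As in \cite[Theorem 3.1]{LHT}, AA-GD computes
\begin{equation}\label{ls}
\alpha^k=(\alpha^k_j)_{j=k-m_k}^{k-1}\in\argmin_\alpha\big\{\|g_k-U_k\alpha\|^2+\lambda\|\alpha\|^2\big\},
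\end{equation}
sets $\alpha^k_k=1-\sum_{j<k}\alpha^k_j$, and updates
\begin{equation}\label{aa}
\bar x_k=\sum_{j=k-m_k}^k\alpha^k_jx_j,\qquad
\bar g_k=\sum_{j=k-m_k}^k\alpha^k_jg_j,\qquad
x_{k+1}=\bar x_k-\eta\bar g_k .
\end{equation}
In particular $\bar x_0=x_0$. The gain is $\delta_k=\|\bar g_k\|/\|g_k\|\le1$, with $\delta_k=1$ if $g_k=0$. We denote by $x_k^{\GD}$ the GD iterates with the same step size and starting point.

Our main setting is
\begin{equation}\label{quad}
f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A=A^\top,\quad \sigma(A)\subset[\mu,L],\quad b\in\ran A,
\end{equation}
where $\mu\ge0$. All of $x_k$, $\bar x_k$ and $x_k^{\GD}$ lie in $x_0+\ran A$. Let $x^*$ be the unique minimizer in this affine space, and put
$$
f^*=f(x^*),\qquad M=I-\eta A,\qquad \rho=1-\eta\mu .
$$
Since the weights sum to one,
\begin{equation}\label{res}
\bar g_k=A(\bar x_k-x^*),\qquad g_{k+1}=M\bar g_k,\qquad x_k^{\GD}-x^*=M^k(x_0-x^*).
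\end{equation}
The vector $\bar g_k$, and hence every iterate, is unique even when \eqref{ls} has several solutions. The middle identity gives \eqref{old1}; it also underlies \cite{TK,GLZ,LZ}.

\section{Anderson acceleration for gradient descent}\label{results}

For $s\in\{0,1,2\}$ let $|v|_s^2=v^\top A^sv$. At $v=x-x^*$ these three quantities are $\|x-x^*\|^2$, $2(f(x)-f^*)$ and $\|\nabla f(x)\|^2$.

\begin{theorem}[Comparison with GD for quadratic functions]\label{main}
Let $f$ be as in \eqref{quad} with $\mu\ge0$, and let $0<\eta\le1/L$. For all $m$, $\lambda\ge0$, $x_0$, $k\ge0$ and $s\in\{0,1,2\}$,
\begin{equation}\label{dom}
|x_k-x^*|_s^2+\sum_{i=1}^{k-1}\big|M^{k-i}(x_i-\bar x_i)\big|_s^2\;\le\;|x_k^{\GD}-x^*|_s^2 .
\end{equation}
In particular,
\begin{gather*}
\|x_k-x^*\|\le\|x_k^{\GD}-x^*\|,\qquad f(x_k)\le f(x_k^{\GD}),\\
\|\nabla f(x_k)\|\le\|\nabla f(x_k^{\GD})\|.
\end{gather*}
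\end{theorem}

Appendix \ref{pfmain} contains the proof. The comparison is strict for all $k\ge2$ if $\eta<1/L$ and $g_0\ne0$. Indeed, $M$ is then invertible and $\ip{g_1}{g_0-g_1}=\eta\ip{g_0}{MAg_0}>0$, so $\bar x_1\ne x_1$.

For $s=2$ and $\lambda=0$, an inequality of the same shape appears in \cite[(3.4)]{LZ}, with the scalar $\|M\|$ in place of the matrix $M$ on both sides. That version follows step by step from Pythagoras' theorem. The difficulty in \eqref{dom} is that the mixing operators do not commute with $M$.

\begin{corollary}[Convergence rates]\label{rates}
Under the assumptions of Theorem \ref{main}, the following hold.
\begin{itemize}
\item[(i)] For $\mu\ge0$ and $k\ge1$,
$$
f(x_k)-f^*\le\frac{\|x_0-x^*\|^2}{4e\eta k},\qquad
\|\nabla f(x_k)\|\le\frac{\|x_0-x^*\|}{e\eta k}.
$$
\item[(ii)] For $\mu>0$, let $k_0=\lceil1/(\eta\mu)\rceil$ and $\Delta_k=\prod_{k_0\le j<k}\delta_j\le1$, an empty product being $1$. Then for all $k\ge0$,
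\begin{align*}
\|x_k-x^*\|&\le\Delta_k(1-\eta\mu)^k\|x_0-x^*\|,\\
f(x_k)-f^*&\le\Delta_k^2(1-\eta\mu)^{2k}\big(f(x_0)-f^*\big).
\end{align*}
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{dom} and $\nu(1-\eta\nu)^j\le1/(e\eta j)$ for $0\le\nu\le1/\eta$. Part (ii) is immediate from \eqref{dom} for $k\le k_0$. For $j\ge k_0$, the function $\nu(1-\eta\nu)^j$ is nonincreasing on $[\mu,1/\eta]$. Hence \eqref{dom} with $s=2$ gives
\begin{equation}\label{burn}
\|g_{k_0}\|\le\rho^{k_0}\min\Big\{\mu\|x_0-x^*\|,\ \sqrt{2\mu(f(x_0)-f^*)}\Big\}.
\end{equation}
For $k>k_0$, \eqref{old1} gives $\|g_k\|\le\Delta_k\rho^{k-k_0}\|g_{k_0}\|$. Now use $\|x_k-x^*\|\le\|g_k\|/\mu$ and $f(x_k)-f^*\le\|g_k\|^2/(2\mu)$.
\end{proof}

\begin{remark}[Sharpness]
Fix $\lambda>0$ and $k$. Since $\|\alpha^j\|\le\|U_j\|\|g_j\|/\lambda$, we have $x_k=x_k^{\GD}+o(\|x_0-x^*\|)$ as $x_0\to x^*$. Together with Theorem \ref{main}, this shows that for each measure in Corollary \ref{rates} the worst case of regularized AA-GD after $k$ steps equals that of GD. Thus the prefactor $1$ in (ii) is optimal, and the constants in (i) are optimal as $k\to\infty$.

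Some early gains must be omitted in (ii). Take $A=\operatorname{diag}(\mu,L)$, $\eta=1/(2L)$, $\lambda=0$ and $x_0-x^*=(1,1)^\top$. Then $\bar x_1=x_0-tg_0$, where $t=(\mu^3+L^3)/(\mu^4+L^4)\le2/L$ minimizes $\|g_0-tAg_0\|$. Comparison with $t=1/L$ gives $\delta_1\le2\mu/L$, while $\|x_2-x^*\|\ge(1-2\mu/L)\rho$. Any bound of the form \eqref{old2} that keeps all gains therefore needs a prefactor of order $L/\mu$.
\end{remark}

\begin{remark}\label{combine}
By \eqref{burn}, any estimate $\|g_k\|\le\theta_k\|g_{k_0}\|$ implies
$$
\|x_k-x^*\|\le\theta_k\,\rho^{k_0}\|x_0-x^*\|.
$$
So for $\lambda=0$ and $\eta\le1/L$, the improved residual estimates of \cite[Theorem 1]{GLZ} and \cite[Theorem 3.1]{LZ}, applied from step $k_0$ on, become error bounds with no condition-number prefactor.
\end{remark}

We next consider non-quadratic functions. The regularization may shrink with the initial gradient, so mixing need not be negligible near the minimizer.

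\begin{theorem}[Comparison with GD for non-quadratic functions]\label{nonquad}
Let $f$ be $C^2$ near a stationary point $x^*$, with $\sigma(\nabla^2f(x^*))\subset[\mu,L]$ and $\mu>0$. Let $0<\eta\le1/L$ and $m<\infty$. For all $\lambda_0,\epsilon>0$ there is $r>0$ such that, if $0<\|x_0-x^*\|\le r$ and $\lambda\ge\lambda_0\|g_0\|^2$, then for all $k\ge0$,
\begin{equation}\label{loc}
\|x_k-x^*\|\le\|x_k^{\GD}-x^*\|+\epsilon(1-\eta\mu+\epsilon)^k\|x_0-x^*\|.
\end{equation}
\end{theorem}

This is proved in Appendix \ref{pfnonquad}.

\section{Anderson acceleration for larger step sizes}\label{large}

The bound \eqref{old2} also covers $1/L<\eta\le2/(L+\mu)$. The exact comparison fails throughout this range.

\begin{proposition}[The threshold $1/L$ is sharp]\label{sharp}
Let $\mu>0$ and $1/L<\eta\le2/(L+\mu)$. There are a quadratic \eqref{quad} on $\R^2$ and a point $x_0$ such that $|x_2-x^*|_s>|x_2^{\GD}-x^*|_s$ for all $m$, all $\lambda\ge0$ and $s=0,1,2$.
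\end{proposition}

\begin{proof}
Take $A=\operatorname{diag}(\mu,\nu)$ with $1/\eta<\nu<L$. Then $M=\operatorname{diag}(\rho,-\xi)$ with $0<\xi<\rho<1$. Choose $g_0=(c_1,c_2)^\top$ with
$$
\rho(1-\rho)c_1^2=1,\qquad \xi(1+\xi)c_2^2=\rho/\xi .
$$
For $u=g_0-g_1$ we get $\ip{g_1}{u}=1-\rho/\xi<0$. Hence $g_2=Mg_1+\alpha Mu$ with $\alpha=-\ip{g_1}{u}/(\|u\|^2+\lambda)>0$. The GD gradient at step $2$ is $Mg_1$, and the cross term is positive:
$$
\ip{Mg_1}{A^{s-2}Mu}=\rho\big(\rho\mu^{s-2}-\xi\nu^{s-2}\big)>0.\qedhere
$$
\end{proof}

A weaker form of Corollary \ref{rates} survives.

\begin{theorem}[Convergence for larger steps]\label{long}
Let $f$ be as in \eqref{quad} with $\mu>0$, and let $1/L<\eta\le2/(L+\mu)$ and $k_0=\lceil1/(\eta\mu)\rceil$. Put $\gamma=1/4$ if $\lambda=0$, and $\gamma=2-\eta L$ if $\lambda>0$. Then for all $m$, $x_0$ and $k$,
\begin{align}
\|x_k-x^*\|&\le4\|x_0-x^*\|,\label{long1}\\
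\|x_k-x^*\|&\le\frac{100}{\gamma}\Big(\prod_{k_0+2\le j<k}\delta_j\Big)(1-\eta\mu)^k\|x_0-x^*\|.\label{long2}
\end{align}
\end{theorem}

The proof is in Appendix \ref{pflong}; the constants are not optimized. The prefactor in \eqref{long2} is bounded independently of $L/\mu$ unless $\lambda>0$ and $\eta L$ approaches $2$. For $\lambda>0$ and $\eta=2/(L+\mu)$, only \eqref{long1} improves on \eqref{old2}.

\section{Conclusion}\label{concl}

On convex quadratics with $\eta\le1/L$, Anderson mixing never leaves the iterate worse than that of GD, whatever the window length and regularization. Every bound on the distance, objective value or gradient norm of GD thus holds for AA-GD with the same constant. We have not determined whether \eqref{long2} holds with an absolute prefactor for $\lambda>0$. Periodic mixing and the energy-adaptive method of \cite{LHT} are not covered by our argument.

\appendix

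\section{Proof of Theorem \ref{main}}\label{pfmain}

After restricting to $x_0+\ran A$, we may assume that $A$ is positive definite. We attach to each window a power series whose coefficients bound the moments $\ip{g_k}{M^\ell g_k}$. A GD step shifts these moments by two places. We show that an AA step shifts the coefficients by two places and can only lower them further. The series is built from perturbation determinants, a classical tool of spectral theory, and its coefficients are compared as tails are in the usual stochastic order.

Steps 1 and 2 hold for every $\eta>0$ and are used again in Appendix \ref{pflong}.

\subsection*{Step 1: Regularization as an orthogonal projection}
We use the standard augmentation of a ridge problem. Fix an arbitrary horizon $K$; all iteration indices below are at most $K$. Let $\HH=\R^n\oplus\R^{K+1}$, with orthonormal basis $\varepsilon_0,\dots,\varepsilon_K$ of the second summand. Regard $g_k$ as a vector in $\HH$, and set
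$$
B=\eta A\oplus I\succ0,\qquad M=I-B .
$$
This extends the earlier $M$ by zero. Let $P_V$ denote orthogonal projection onto $V$, and define
\begin{gather*}
V_k=\{g_k-g_j-\sqrt\lambda\,\varepsilon_j:\ k-m_k\le j<k\}^\perp,\\
y_k=P_{V_k}g_k,\qquad a_k=\|y_k\|^2 .
\end{gather*}
The objective in \eqref{ls} equals $\|g_k-\sum_j\alpha_j(g_k-g_j-\sqrt\lambda\,\varepsilon_j)\|^2$. Therefore $y_k=\bar g_k+\sqrt\lambda\sum_{j<k}\alpha_j^k\varepsilon_j$, and
\begin{equation}\label{lift}
V_0=\HH,\quad g_{k+1}=My_k,\quad \varepsilon_k\in V_k,\quad M\varepsilon_k=0,\quad \varepsilon_k\perp y_k,\ g_{k+1}.
\end{equation}
Each vector defining $V_{k+1}$ is $g_{k+1}-g_k$ plus either $-\sqrt\lambda\,\varepsilon_k$ or a vector defining $V_k$. Also $g_{k+1}-g_k=-By_k-(g_k-y_k)$, with $g_k-y_k\perp V_k$. Since $B\varepsilon_k=\varepsilon_k$, it follows that
\begin{equation}\label{incl}
V_k^+:=V_k\cap\{By_k,B\varepsilon_k\}^\perp\subset V_{k+1}.
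\end{equation}

\subsection*{Step 2: Generalized eigenvalues}
For a subspace $V\subset\HH$ and a symmetric $N$, consider the eigenvalues of the form $\ip{v}{Nv}$ relative to the form $\ip{v}{Bv}$ on $V$. List the positive ones in decreasing order and pad the list with zeros to length $\dim\HH$. Call the entries $\tau_i(V,N)$.

\begin{lemma}\label{eig}
{\rm(a)} If $V'\subset V$ and $N'\preceq N$, then $\tau_i(V',N')\le\tau_i(V,N)$ for all $i$.

{\rm(b)} If $N\varepsilon_k=0$ and $Ny_k=-cBy_k$ with $c\ge0$, then $\tau_i(V_k^+,N)=\tau_i(V_k,N)$ for all $i$.
\end{lemma}

\begin{proof}
Part (a) follows from the Courant--Fischer theorem. In (b), the decomposition $V_k=\spn\{y_k,\varepsilon_k\}\oplus V_k^+$ is orthogonal for both forms. The form of $N$ is nonpositive on the first summand, so that summand contributes no positive eigenvalue.
\end{proof}

\subsection*{Step 3: Generating functions}
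From now on $\eta\le1/L$, so $0\preceq M\prec I$. For power series in $z$, write $[z^\ell]F$ for the $\ell$th coefficient, and $F\gg G$ if $[z^\ell]F\ge[z^\ell]G$ for all $\ell$.

A \emph{probability series} is a series with nonnegative coefficients summing to one. For such a series $p$, put $\mathcal Tp=(1-p)/(1-z)$, so that $[z^\ell]\mathcal Tp=\sum_{j>\ell}[z^j]p\ge0$. The product of two probability series is again one, and
\begin{equation}\label{tail}
\mathcal T(pp')=\mathcal Tp+p\,\mathcal Tp'\gg\mathcal Tp .
\end{equation}

Let $\det_V$ denote the determinant of the compression to $V$, with value $1$ if $V=\{0\}$. For $0\preceq N\preceq M$ define
\begin{gather*}
\chi(V,N)=\frac{\det_V(B+(1-z)N)}{\det_VB}=\prod_i\big(1+(1-z)\tau_i(V,N)\big),\\
\Phi(V,N)=\frac{\chi(V,N)}{\chi(\HH,M)},\qquad Q(V,N)=\frac{1-\Phi(V,N)}{1-z}.
\end{gather*}

\begin{lemma}\label{mono}
If $0\preceq N\preceq M$ and $V'\subset V$, then $Q(V',N)\gg Q(V,N)\gg0$.
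\end{lemma}

\begin{proof}
For $0\le t'\le t$ with $t>0$,
$$
\frac{1+(1-z)t'}{1+(1-z)t}=\frac{t'}{t}+\Big(1-\frac{t'}{t}\Big)\sum_{\ell\ge0}\frac{t^\ell z^\ell}{(1+t)^{\ell+1}}
$$
is a probability series. For $t'=t=0$ the ratio is $1$. By Lemma \ref{eig}(a), both $\Phi(V,N)$ and $\chi(V',N)/\chi(V,N)$ are products of such ratios. Their product is $\Phi(V',N)$, so \eqref{tail} applies.
\end{proof}

For $g\in\HH$ and $h\ge0$ define
\begin{align*}
S(V,g)&=\sum_{\ell\ge0}z^\ell\ip{P_Vg}{(P_VMP_V)^\ell P_Vg},\\
E(V,g,h)&=h\,Q(V,M)+\Phi(V,M)\,S(V,g).
\end{align*}
Note that $E(\HH,g,h)=S(\HH,g)$. Suppose that $h>0$ and $N=M-gg^\top/h\succeq0$. Since $B+(1-z)N=I-zM-(1-z)gg^\top/h$, the matrix determinant lemma gives
$$
\Phi(V,N)=\Phi(V,M)\Big(1-\frac{1-z}{h}S(V,g)\Big).
$$
Equivalently,
\begin{equation}\label{EQ}
E(V,g,h)=h\,Q\big(V,M-gg^\top/h\big).
\end{equation}

Put $h_0=a_0$ and $h_{k+1}=\ip{y_k}{My_k}$. Since $M^2\preceq M\preceq I$,
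\begin{equation}\label{order}
h_k\ge\|g_k\|^2\ge a_k\ge h_{k+1}\ge0 .
\end{equation}
The series attached to the $k$th window is $E_k=E(V_k,g_k,h_k)$. In particular $E_0=S(\HH,g_0)$.

\subsection*{Step 4: Moving the window}
We claim that for $k\ge0$,
\begin{equation}\label{move}
E(V_k,g_{k+1},h_{k+1})\gg E_{k+1}\gg S(\HH,g_{k+1}).
\end{equation}
If $h_{k+1}=0$, then $g_{k+1}=0$ and all three series vanish. Otherwise let $N=M-g_{k+1}g_{k+1}^\top/h_{k+1}$. By Cauchy--Schwarz, $\ip{v}{My_k}^2\le h_{k+1}\ip{v}{Mv}$ for every $v$, so $0\preceq N\preceq M$. By \eqref{lift}, $Ny_k=0$ and $N\varepsilon_k=0$. Lemma \ref{eig}(b), the inclusion \eqref{incl} and Lemma \ref{mono} now give
$$
Q(V_k,N)=Q(V_k^+,N)\gg Q(V_{k+1},N)\gg Q(\HH,N).
$$
Multiplying by $h_{k+1}$ and using \eqref{EQ} proves \eqref{move}.

\subsection*{Step 5: The gradient step with the window fixed}
We have $P_{V_k}g_k=y_k$ and $P_{V_k}g_{k+1}=(P_{V_k}MP_{V_k})y_k$. Hence
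$$
S(V_k,g_k)=a_k+zh_{k+1}+z^2S(V_k,g_{k+1}).
$$
Write $Q_k=Q(V_k,M)$, so that $\Phi(V_k,M)=1-(1-z)Q_k$. Then
\begin{align*}
&E_k-z^2E(V_k,g_{k+1},h_{k+1})\\
&\qquad=(h_k-z^2h_{k+1})Q_k+\big(1-(1-z)Q_k\big)(a_k+zh_{k+1})\\
&\qquad=a_k+zh_{k+1}+\big[(h_k-a_k)+z(a_k-h_{k+1})\big]Q_k .
\end{align*}
By \eqref{order}, \eqref{move} and $Q_k\gg0$, we obtain for all $\ell\ge0$
\begin{equation}\label{shift}
[z^{\ell+2}]E_k\ge[z^\ell]E_{k+1}+(h_k-a_k)[z^{\ell+2}]Q_k .
\end{equation}

\subsection*{Step 6: The gain from mixing}
Let $w_k=g_k-y_k$. We claim that for all $\ell\ge0$,
\begin{equation}\label{gain}
(h_k-a_k)[z^\ell]Q_k\ge\ip{w_k}{M^\ell w_k}.
\end{equation}
This is clear if $w_k=0$, which includes $k=0$. Otherwise write $w=w_k$, $d=\|w\|^2$ and $c=\ip{w}{MB^{-1}w}$, so that $\ip{w}{B^{-1}w}=c+d$. Cramer's rule gives
$$
\Phi(w^\perp,M)=\frac{\ip{w}{(I-zM)^{-1}w}}{\ip{w}{B^{-1}w}} .
$$
Since $V_k\subset w^\perp$, Lemma \ref{mono} yields
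\begin{equation}\label{cheb}
[z^\ell]Q_k\ge[z^\ell]Q(w^\perp,M)=\frac{\ip{w}{M^{\ell+1}B^{-1}w}}{c+d}\ge\frac{c\,\ip{w}{M^\ell w}}{d(c+d)} .
\end{equation}
The last step is Chebyshev's sum inequality for the spectral measure of $w$, applied to the nondecreasing functions $t^\ell$ and $t/(1-t)$ on $[0,1)$.

Next, $d=\ip{g_k}{w}=\ip{(MB)^{1/2}y_{k-1}}{(MB^{-1})^{1/2}w}$. By Cauchy--Schwarz,
$$
d^2\le c\,\ip{y_{k-1}}{MBy_{k-1}}=c\,(h_k-\|g_k\|^2)=c\,(h_k-a_k-d).
$$
Thus $c(h_k-a_k)\ge d(c+d)$, and \eqref{cheb} implies \eqref{gain}.

\subsection*{Step 7: Summation}
Insert \eqref{gain} into \eqref{shift} and iterate, starting from $[z^{2k+\ell}]E_0$. Using $E_k\gg S(\HH,g_k)$ at the end, we find for all $k,\ell\ge0$
\begin{equation}\label{mom}
\ip{g_k}{M^\ell g_k}+\sum_{i=1}^{k-1}\ip{w_i}{M^{2(k-i)+\ell}w_i}\le\ip{g_0}{M^{2k+\ell}g_0}.
\end{equation}
For $i<k$, the operator $M^{k-i}$ annihilates the auxiliary coordinates, so $M^{k-i}w_i=AM^{k-i}(x_i-\bar x_i)$. Also $g_k=A(x_k-x^*)$ and $M^kg_0=A(x_k^{\GD}-x^*)$. Hence \eqref{mom} with $\ell=0$ is \eqref{dom} for $s=2$. On $\R^n$,
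$$
A^{-1}=\eta\sum_{\ell\ge0}M^\ell,\qquad A^{-2}=\eta^2\sum_{\ell\ge0}(\ell+1)M^\ell .
$$
Summing \eqref{mom} with these nonnegative weights gives \eqref{dom} for $s=1$ and $s=0$. \qed

\section{Proof of Theorem \ref{nonquad}}\label{pfnonquad}

Put $A=\nabla^2f(x^*)$, $M=I-\eta A$ and $\rho=1-\eta\mu$. We may assume $\rho+\epsilon<1$. Let $c=\sqrt{m/\lambda_0}$, and choose $\theta\in(0,1)$ with
$$
\rho+(1+2c)\theta\le(1-\theta)(\rho+\epsilon/2).
$$
Write $\nabla f(x)=A(x-x^*)+\omega(x)$. On some ball $D$ centered at $x^*$,
$$
\tfrac\mu2\|x-x^*\|\le\|\nabla f(x)\|\le2L\|x-x^*\|,\qquad \|\omega(x)\|\le\theta\|\nabla f(x)\| .
$$

Suppose that $x_j\in D$ and $\|g_j\|\le\|g_0\|$ for $j\le k$. Testing \eqref{ls} with $\alpha=0$ gives $\lambda\|\alpha^k\|^2\le\|g_k\|^2$. Hence $\sum_{j<k}|\alpha_j^k|\le c\|g_k\|/\|g_0\|$, and so $\sum_{j\le k}|\alpha_j^k|\|g_j\|\le(1+2c)\|g_k\|$. By \eqref{aa},
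$$
A(x_{k+1}-x^*)=M\bar g_k-\sum_{j\le k}\alpha_j^k\,\omega(x_j),
$$
which has norm at most $(1-\theta)(\rho+\epsilon/2)\|g_k\|$. Thus $\|x_{k+1}-x^*\|\le2Lr/\mu$. For small $r$ this gives $x_{k+1}\in D$, and then $\|g_{k+1}\|\le(\rho+\epsilon/2)\|g_k\|$. By induction,
$$
\|x_k-x^*\|\le\frac{4L}{\mu}(\rho+\epsilon/2)^k\|x_0-x^*\|\qquad(k\ge0).
$$
This proves \eqref{loc} for $k>K$, where $K$ depends only on $L/\mu$, $\rho$ and $\epsilon$.

For $k\le K$, let $\hat x_k$ be the AA-GD iterates for $\frac12(x-x^*)^\top A(x-x^*)$, with the same $x_0$, $m$, $\eta$ and $\lambda$. In both runs, divide all errors and gradients by $\|g_0\|$ and replace $\lambda$ by $\lambda'=\lambda/\|g_0\|^2\ge\lambda_0$. The weights are unchanged. As $r\to0$, the rescaled errors and gradients stay bounded and the rescaled $\omega(x_j)$ tend to zero. The map
$$
(U,g)\mapsto(U^\top U+\lambda'I)^{-1}U^\top g
$$
is bounded and Lipschitz on bounded sets, uniformly in $\lambda'\ge\lambda_0$. Induction over $k\le K$ therefore gives $x_k-\hat x_k=o(\|x_0-x^*\|)$, uniformly in the admissible $\lambda$. Likewise $x_k^{\GD}-x^*=M^k(x_0-x^*)+o(\|x_0-x^*\|)$. Theorem \ref{main} gives $\|\hat x_k-x^*\|\le\|M^k(x_0-x^*)\|$, so \eqref{loc} also holds for $k\le K$ once $r$ is small. \qed

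\section{Proof of Theorem \ref{long}}\label{pflong}

We use Steps 1 and 2 of Appendix \ref{pfmain}. Now $0\prec B\preceq\eta LI\prec2I$ and $\|M\|\le\rho$, so $a_{k+1}\le\|g_{k+1}\|^2\le a_k$. Put
$$
R=\|B^{-1}g_0\|=\|x_0-x^*\|/\eta .
$$
We may assume $R>0$. Note that $a_0\le4R^2$.

\subsection*{Step 1: A scalar Lyapunov function}
For $h>0$ define
$$
\Psi(V,g,h)=h\sum_i\big[\tau_i(\HH,M)^2-\tau_i(V,M-gg^\top/h)^2\big].
$$
It depends on $g$ only through $P_Vg$. By Lemma \ref{eig}(a), it does not increase when $V$ is enlarged.

It is also nondecreasing in $h$. To see this, write $\Psi=h\,\psi(1/h)$. The function $t\mapsto\max\{t,0\}^2$ is convex, so its trace is a convex function of a symmetric matrix. Hence $\psi$ is concave on $[0,\infty)$. Since $\psi(0)\ge0$ by Lemma \ref{eig}(a), $\psi(u)/u$ is nonincreasing.

Suppose $a_{k+1}>0$. The vectors $y_{k+1}$, $g_{k+1}$ and $y_k$ have the same projection onto $V_k^+$, by \eqref{incl} and $g_{k+1}=y_k-By_k$. The matrix $N=M-y_ky_k^\top/a_k$ satisfies $Ny_k=-By_k$ and $N\varepsilon_k=0$. The two monotonicity properties and Lemma \ref{eig}(b) give
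$$
\Psi(V_{k+1},y_{k+1},a_{k+1})\le\Psi(V_k^+,y_k,a_k)=\Psi(V_k,y_k,a_k).
$$
Consequently, whenever $a_k>0$,
\begin{equation}\label{psi}
\Psi(\HH,y_k,a_k)\le\Psi(V_k,y_k,a_k)\le\Psi(\HH,g_0,a_0).
\end{equation}

\subsection*{Step 2: Boundedness of the error}
Let $y\ne0$, $a=\|y\|^2$, $X=B^{-1}$ and $X'=X^{1/2}(I-yy^\top/a)X^{1/2}\succeq0$. The decreasingly ordered eigenvalues $t_i$ of $X$ and $t_i'$ of $X'$ interlace. So the intervals $[t_i',t_i]\subset[0,\infty)$ have disjoint interiors; let $\Omega$ be their union. Relative to $B$, the eigenvalues of $M$ and $M-yy^\top/a$ are $t_i-1$ and $t_i'-1$. Hence
$$
\Psi(\HH,y,a)=a\int_\Omega2(t-1)_+\,dt .
$$
Moreover,
$$
a\int_\Omega2t\,dt=a\tr(X^2-X'^2)=2\|Xy\|^2-\ip{y}{Xy}^2/a,
$$
which lies between $\|Xy\|^2$ and $2\|Xy\|^2$. For $t\ge0$ we have $t\le2(t-1)_++(1-|t-1|)_+$, and the last term has integral $1$. Therefore
$$
\Psi(\HH,y,a)\le2\|Xy\|^2,\qquad \|Xy\|^2\le2\Psi(\HH,y,a)+2a .
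$$
With \eqref{psi} this gives $\|B^{-1}y_k\|^2\le4R^2+2a_0\le12R^2$. Thus, also when $a_k=0$,
\begin{equation}\label{bdd}
\|B^{-1}y_k\|\le4R .
\end{equation}
Since $x_{k+1}-x^*=\eta MB^{-1}y_k$, the bound \eqref{long1} follows.

\subsection*{Step 3: Decay of the gradient}
Let $b_k=\ip{y_k}{By_k}$. H\"older's inequality for the spectral measure of $y_k$, together with \eqref{bdd}, gives
\begin{equation}\label{holder}
a_k^{3/2}\le b_k\|B^{-1}y_k\|\le4Rb_k .
\end{equation}
We claim that $d_k:=a_{k-1}-a_{k+1}\ge\gamma b_k$ for $k\ge1$. In all cases
$$
d_k\ge a_k-\|My_k\|^2=2b_k-\|By_k\|^2 .
$$
For $\lambda>0$ the claim follows from $\|By_k\|^2\le\eta Lb_k$.

For $\lambda=0$ we use, as in \cite{GLZ,LZ}, that a small decrease forces small corrections. Here $g_{k+1}-g_k\perp V_{k+1}$, so $P_{V_{k+1}}g_k=y_{k+1}$. In the decomposition
$$
By_k=(y_k-g_k)+(g_k-y_{k+1})+(y_{k+1}-g_{k+1}),
$$
Pythagoras' theorem bounds the three squared norms by $a_{k-1}-a_k$, $d_k$ and $a_k-a_{k+1}$. Thus $\|By_k\|^2\le6d_k$ and $2b_k\le7d_k$, which proves the claim.

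Put $r_j=\sqrt{a_{2j}}$ and $c=\gamma/(4R)$. The claim and \eqref{holder} at $k=2j+1$ give $r_j^2\ge r_{j+1}^2(1+cr_{j+1})$, and $cr_{j+1}\le1/2$. Since $(1+t)^{-1/2}\le1-t/3$ on $[0,1/2]$, we get $1/r_{j+1}\ge1/r_j+c/3$ whenever $r_{j+1}>0$. Hence
\begin{equation}\label{sub}
r_j\le\frac{12R}{\gamma j}\qquad(j\ge1).
\end{equation}

\subsection*{Step 4: The linear rate}
If $L/\mu\le100$, then \eqref{long2} follows from \eqref{old2}, because $\gamma<1$. Otherwise $\eta\mu<1/50$. Take $j=\lceil1/(2\eta\mu)\rceil$. Then $2j<1/(\eta\mu)+2$, so $2j\le k_0+1$ and
$$
\rho^{-2j}\le\exp\Big(\frac{1+2\eta\mu}{1-\eta\mu}\Big)<3 .
$$
For $k\le2j$ the product in \eqref{long2} is empty, and \eqref{long1} gives $\|x_k-x^*\|\le12\rho^k\|x_0-x^*\|$. For $k>2j$, combine $\|g_{2j+1}\|\le\rho r_j$ with \eqref{old1} and \eqref{sub}:
$$
\|x_k-x^*\|\le\frac{\|g_k\|}{\mu}\le\frac{24}{\gamma}\Big(\prod_{2j<i<k}\delta_i\Big)\rho^{k-2j}\|x_0-x^*\| .
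$$
Since $24\rho^{-2j}<100$ and each $\delta_i\le1$, this implies \eqref{long2}. \qed

\end{document}
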